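# How Much Spare Bandwidth Does Probabilistic Scheduling Need in Multi-tier CDN Video Streaming?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-tier content distribution network (CDN) of Al-Abbasi, Aggarwal and Ra, a video is cut into a cached prefix and an uncached suffix. The parts are sent at random to first-come-first-served streams of fixed bandwidth. We ask what the best configuration of such a system can achieve. We allow $K$ paths per request ($K=2$ is their system) and assume, as they do, Poisson edge-cache misses and stable queues.

Let all videos have length $T$, and let $d\le T/2$ be the start-up delay plus the tolerated stall. The least bandwidth above the mean load that keeps the stall duration tail probability of a miss below $\epsilon$ is

$$(1+o(1))\,\frac K2\Big((1+T/d)^{1/K}-1\Big)\ln\frac{\min\{K,\ln(1+T/d)\}}{\epsilon}$$

times the playback rate. This holds uniformly in $K$ as $\epsilon\to0$, provided that requests are frequent enough and segments short enough. The lower bound covers all placements, bandwidth splits, scheduling probabilities and service time distributions. The upper bound assumes shifted-exponential service and sufficient storage. At a fixed request rate and small $\epsilon$, two paths need $\Theta(\sqrt T)$ spare bandwidth, and unlimited paths still need $\Theta(\log T\log\log T)$.

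We also show that a cut point chosen from one bit of state needs only $O(\log(1/\epsilon))$ spare bandwidth on two paths. This requires that a constant fraction of each video be cached and that a large enough multiple of $\log(T/(d\epsilon))$ requests arrive per $d$ seconds.

## I. Introduction

A video service needs more bandwidth than its mean load, because requests arrive at random and late segments stall playback. Al-Abbasi, Aggarwal and Ra [1] study this problem for a CDN with an origin server, distributed caches and edge caches. They derive an upper bound on the stall duration tail probability (SDTP). They then seek a stationary point of that bound over cache placement, bandwidth allocation and scheduling probabilities.

An upper bound and a stationary point leave three questions open. How well could the globally best setting perform? What would further storage tiers gain? Which restriction of the design limits its performance?

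We answer these questions in terms of *spare bandwidth*, the total bandwidth minus the mean load. The difficulty in a lower bound is that a stream may mix parts of different videos, with different lengths and deadlines. The queues are also dependent, since the same requests feed them. Analyzing one queue at a time gives the right order for fixed $K$, but it misses an iterated logarithm when $K$ is large.

All results concern stable systems with Poisson edge-cache misses. Our contributions are the following.

- We give an explicit lower bound on the SDTP of every probabilistic schedule with $K$ paths per request. It holds for every catalog, request rate and service time distribution (Theorem 1).
- For videos of equal length, we determine the optimal spare bandwidth with its leading constant, uniformly in $K$. The lower bound needs a small target $\epsilon$ and frequent requests (Theorem 2). Geometric cut points match it for small $\epsilon$, given shifted-exponential service, short segments and sufficient storage (Theorem 3).
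- We construct a two-path scheduler whose cut point depends on one bit computed at the edge router. For equal lengths, frequent requests and a constant cached fraction, it beats every setting of the parameters of [1] by a factor of order $\sqrt{T/d}$ (Theorem 4).

Section II reviews related work and Section III gives the model. Section IV bounds the SDTP from below. Section V treats the bandwidth optimization problem, and Section VI concludes. Longer proofs are in the appendices.

## II. Related Work

Upper bounds on the SDTP under probabilistic scheduling were obtained for erasure-coded storage in [2] and for CDNs in [1], [3]. For downloads of Pareto-sized files, probabilistic scheduling attains the optimal tail index [4]. Combes, Sidi and Elayoubi [5] prove starvation lower bounds for a single video on several links with exogenous delays. Their model has no stream of competing requests to provision for. State-dependent prefetching and deadline scheduling are studied in [6], [7]. We know of no earlier result that determines how the spare bandwidth in [1] depends on the video length or the number of tiers.

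The expression $K((1+T/d)^{1/K}-1)$ and its geometric cut points come from periodic broadcasting. There it is the total bandwidth of the $K$-segment scheme of Hu, Nikolaidis and van Beek [8], and its limit $\ln(1+T/d)$ is the harmonic broadcasting bound [9]. We show that the same expression governs the *spare* bandwidth of a unicast queueing system.

Our proofs use the Pollaczek–Khinchine formula [10], the classical comparison of M/G/1 with M/D/1, Kingman's martingale bound [11], and Feige's inequality [12]. Geometrically separated time scales are borrowed from proofs of the law of the iterated logarithm; see, e.g., [13]. Lemma 4 is an envelope argument of the kind used in stochastic network calculus, and the counter in Theorem 4 is a form of token bucket.

## III. System Model

### A. System Description

We consider one edge router. Requests that miss its cache form a Poisson process of rate $\lambda$. This is exact for a static edge cache, and it is the approximation adopted in [1] for timer-based eviction. Each request is for video $i$ with probability $\kappa_i$, independently. Video $i$ lasts $T_i$ seconds and consists of segments of $\tau$ seconds. Bandwidth is measured in multiples of the playback rate.

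Let $D_x$ be the time from a request until the delivery of the segment that starts at playback position $x$. With start-up delay $d_s$, the playback recursion of [1] gives the stall duration $\Gamma=\max_x(D_x-d_s-x)^+$. Fix $\sigma\ge0$ and put $d=d_s+\sigma>0$. Then

$$\Gamma>\sigma\iff D_x>d+x\ \text{ for some segment position }x. \tag{1}$$

The SDTP is $\Pr(\Gamma>\sigma)$ for a miss in steady state. The SDTP over all requests is at least this value times the miss ratio.

A *stream* is a first-come-first-served (FCFS) queue. Segment service times are independent, and identically distributed within a stream. The bandwidth of a stream is $\tau$ divided by its mean service time.

A *path* is a chain of streams ending at the edge router. There are finitely many paths, and no two share a stream. The bandwidth $c_s$ of path $s$ is that of its slowest stream. In [1], a path from a cache has one stream and a path from the origin has two. We do not assume that the input of a downstream queue is Poisson.

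### B. Queueing Model and Probabilistic Scheduling

A *plan* specifies a video and assigns each of its segments to a path. All segments are enqueued at the request time, in playback order. In a *$K$-path probabilistic schedule*, each plan uses at most $K$ paths, and the plans are i.i.d. and independent of the request times and service times. We allow $K=\infty$.

Every configuration of [1] is such a schedule with $K=2$, whatever the number of servers and parallel streams. A hierarchy of $K$ storage levels, each supplying its part over one path, is also covered.

Let $\ell_s$ be the number of seconds of video that a plan assigns to path $s$. We discard unused paths and, as in [1], require stability: $\lambda\mathbb E\ell_s<c_s$. The *spare bandwidth* is

$$\beta=\sum_s(c_s-\lambda\mathbb E\ell_s)=\sum_sc_s-\lambda\sum_i\kappa_iT_i .$$

Since $\sum_sc_s$ is at most the bandwidth entering the edge router, lower bounds on $\beta$ apply to those links.

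Put $\mu_s=c_s/\mathbb E\ell_s$ and $\delta_s=\mu_s-\lambda>0$. Define the *cost* of a plan $p$ as $\chi(p)=\sum_s\delta_s\ell_s(p)$. Then

$$\beta=\mathbb E\,\chi(p). \tag{2}$$

Finally, write

$$H=\ln(1+T/d),\qquad \Phi_K=\Phi_K(T)=K(e^{H/K}-1),\qquad \Phi_\infty=H .$$

Note that $\Phi_K$ decreases in $K$.

## IV. Stall Duration Tail Probability

Tag a request at time $0$, and let $N(t)$ count the requests in $[-t,0)$. Let $\xi_{s,n}$ be $\mu_s$ times the total service time that the $n$th most recent request needs at the slowest stream of $s$. For each $s$, these variables are i.i.d., have mean one and are independent of $N$. If that stream were fed directly, its workload would be

$$W_s=\sup_{t\ge0}\Big(\mu_s^{-1}\sum_{n\le N(t)}\xi_{s,n}-t\Big). \tag{3}$$

Departure times in an FCFS chain increase with the service times. Hence $D_x\ge W_s$ for every tagged segment on path $s$. Let $q(p)$ be the SDTP given that the tagged plan is $p$.

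**Lemma 1.** *Let $p$ use at most $K$ paths for a video of length at least $T$. There are $k\le K$, numbers $d=u_1<\dots<u_{k+1}=d+T$, and paths $s_1,\dots,s_k$, not necessarily distinct, with the following property. With $a_j=2\delta_{s_j}u_j$ and $z_j=\ln(u_{j+1}/u_j)$,*

$$\chi(p)\ge\frac12\sum_{j=1}^ka_j(e^{z_j}-1),\qquad q(p)\ge\Pr\Big(\bigcup_{j=1}^k\{W_{s_j}>u_j\}\Big).$$

*Proof.* Let $0=x_1<\dots<x_k$ be the positions below $T$ at which $p$ uses a path for the first time. Put $x_{k+1}=T$ and $u_j=d+x_j$. Let $s_j$ minimize $\delta_s$ among the first $j$ paths used. Each second in $[x_j,x_{j+1})$ costs at least $\delta_{s_j}$, which gives the first bound. Path $s_j$ carries a segment at a position at most $x_j$. The second bound follows from (1), since the tagged plan is independent of the past. ∎

**Lemma 2.** *Let $g(a)=a+(a+a^2/2)/(\lambda d)$. For every path $s$ and $u\ge d$:*

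*(a) $\Pr(W_s>u)\ge e^{-g(2\delta_su)}$.*

*(b) $\Pr(W_s>u)\ge\lambda\psi/(\delta_s+\lambda\psi)$, where $\psi=\mathbb E(\xi_{s,1}-\mu_su)^+$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For every stable $K$-path probabilistic schedule, there are $\beta_i\ge0$ with $\sum_i\kappa_i\beta_i=\beta$ such that*

$$\Pr(\Gamma>\sigma\mid\text{video }i)\ge\exp\big(-g(2\beta_i/\Phi_K(T_i))\big).$$

*If all videos have length at least $T$, then $\Pr(\Gamma>\sigma)\ge\exp(-g(2\beta/\Phi_K(T)))$.*

*Proof.* Apply Lemma 1 with $T=T_i$. Convexity gives $\sum_j(e^{z_j}-1)\ge\Phi_K(T_i)$, so some $a_j$ is at most $2\chi(p)/\Phi_K(T_i)$. By Lemma 2(a),

$$q(p)\ge\exp\big(-g(2\chi(p)/\Phi_K(T_i))\big).$$

The function $e^{-g}$ is decreasing, and it is convex because $(g')^2\ge(1+1/(\lambda d))^2>g''$. Jensen's inequality and (2) give both claims, with $\beta_i=\mathbb E[\chi\mid\text{video }i]$. ∎

For example, take one-hour videos, $d=10$ s, one miss per second and an SDTP of $10^{-3}$. Theorem 1 requires $\beta\ge917$, $91$, $46$ and $15$ for $K=1,2,3$ and $\infty$, respectively.

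Theorem 1 uses only the worst path of a plan. The next lemma shows that paths with well-separated deadlines contribute almost additively to the SDTP, despite their dependence.

**Lemma 3.** *Let $0<\eta\le1/26$ and $1\le a\le\eta\lambda d$. Suppose that paths $s_1,\dots,s_M$ and numbers $u_1,\dots,u_M$ satisfy $u_1\ge d$, $u_{j+1}\ge2u_j/\eta$ and $2\delta_{s_j}u_j\le a$. If $q=\Pr(\bigcup_j\{W_{s_j}>u_j\})<\eta/8$, then*

$$M\le48\,\eta^{-2}\,q\,e^{(1+10\eta)a}.$$

*Proof.* See Appendix B. ∎

## V. Optimization Problem and Proposed Algorithms

### A. Problem Formulation and Lower Bound

We minimize $\beta$ over stable $K$-path probabilistic schedules, subject to $\Pr(\Gamma>\sigma)\le\epsilon$. Assume $T\ge2d$, so that $H>1$, and put

$$m=\min\{K,H\},\qquad A=\ln(m/\epsilon).$$

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $C$, depending only on $\gamma$, such that the following holds. Let all videos have length at least $T\ge2d$, and let $\epsilon\le1/C$ and $\lambda d\ge CA$. Then every stable $K$-path probabilistic schedule with SDTP at most $\epsilon$ has*

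$$\beta\ge(1-\gamma)\,\Phi_KA/2 .$$

*Proof.* See Appendix C. ∎

### B. Geometric Placement

The constructions use *shifted-exponential paths of depth at most $h$*. Such a path has at most $h$ streams, and the designer chooses their common bandwidth $c$. A service time is $(\tau/c)(1-v+vE)$, where $E$ is a unit exponential and $v\in[0,1]$ may depend on the stream. We assume that storage suffices for the placement described.

For a suitable $k\le K$, put $u_j=de^{(j-1)H/k}$. Path $j$ carries the segments whose positions satisfy $u_j\le d+x<u_{j+1}$. For $K=2$, this caches about the first $\sqrt{d(d+T)}-d$ seconds of each video.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is $C$, depending only on $\gamma$, such that the following holds for every $\lambda$. Let all videos have length at most $T$, where $T\ge2d$, and let $\epsilon\le1/C$ and $d\,\Phi_K\ge Ch^3\tau$. Then geometric placement on at most $K$ shifted-exponential paths of depth at most $h$ is stable and attains SDTP at most $\epsilon$ with*

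$$\beta\le(1+\gamma)\,\Phi_KA/2 .$$

*Proof.* See Appendix D. ∎

Let $\beta_K^*$ be the optimal spare bandwidth on such paths when all videos have length $T$. Theorems 2 and 3 give $\beta^*_K\sim\Phi_KA/2$ whenever $\epsilon\to0$, $\lambda d/A\to\infty$ and $d\,\Phi_K/(h^3\tau)\to\infty$. This is the formula in the abstract. The growth in $T$ needs no condition on $\lambda$.

**Corollary 1.** *Fix $\lambda,d,\tau,h$ and let $T\to\infty$.*

*(a) For fixed $K<\infty$ and $\epsilon\in(0,1)$, we have $\beta_K^*=\Theta(T^{1/K})$.*

*(b) For every $\gamma>0$ and every sufficiently small fixed $\epsilon$, $\beta_\infty^*$ is eventually within a factor $1\pm\gamma$ of $\frac12\ln T\ln\ln T$.*

*Proof.* The upper bounds follow from Theorem 3, after decreasing $\epsilon$ in (a) if necessary. The lower bound in (a) follows from Theorem 1. For (b), increasing $d$ cannot increase the SDTP of a schedule. Apply Theorem 2 with $d$ replaced by $d'=\max\{d,CA/\lambda\}=O(\ln\ln T)$. This does not increase $A$, and $\ln(1+T/d')\sim\ln T$. ∎

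### C. A Cut Point Chosen by One Bit

We now keep two FCFS paths of fixed bandwidth, but let the cut point depend on earlier request times. The first $3P$ seconds of each video are cached. The edge router maintains a counter $V$ that decreases at rate $2\lambda$ while positive.

1. A request that finds $V\le\lambda d/2$ takes its first $3P$ seconds from the cache and adds $3$ to $V$.
2. Any other request takes its first $P$ seconds from the cache and adds $1$ to $V$.
3. In both cases the remainder comes from the origin.

The rule uses no feedback from the servers. It keeps the load on the cache path nearly constant and moves the fluctuations to the origin path, whose deadlines are distant.

**Theorem 4.** *There is an absolute constant $C\ge1$ such that the following holds. Let all videos have length $T$, and let $P$ be a multiple of $\tau$ with $\tau\le d\le P\le T/4$. Let $\epsilon\le1/2$ and $\lambda d\ge C\ln(T/(d\epsilon))$. On two shifted-exponential paths of depth at most two, with suitable fixed bandwidths, the rule is stable and attains SDTP at most $\epsilon$ with*

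$$\beta\le32\,(T/P)\ln(18/\epsilon).$$

*Proof.* See Appendix E. ∎

Under these hypotheses, $g(a)\le2.5a$ for $a\le\ln(1/\epsilon)$. Theorem 1 therefore shows that every two-path probabilistic schedule with SDTP at most $\epsilon$ needs

$$\beta\ge0.4\big(\sqrt{1+T/d}-1\big)\ln(1/\epsilon),$$

even with unlimited storage at the cache servers. For fixed $P/T$, the ratio of the two bounds grows as $\sqrt{T/d}$. The constants in Theorem 4 are not optimized, so this comparison is asymptotic.

## VI. Conclusion

For Poisson misses and stable queues, no tuning of the architecture of [1] avoids spare bandwidth of order $\sqrt T$ for videos of length $T$. Using $K$ paths lowers this to order $T^{1/K}$. For small $\epsilon$, no number of paths lowers it below order $\log T\log\log T$. Geometric placement attains these limits under the assumptions of Theorem 3. With frequent requests and a constant cached fraction, a state-dependent cut point removes the dependence on $T$.

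The lower bounds do not cover paced segment requests, coding, or the exact non-Poisson miss process of a timer-based cache. Sharp constants for catalogs of widely varying lengths, or with binding storage limits, remain open.

## Appendix A: Proof of Lemma 2

Drop the index $s$ and put $\rho=\lambda/\mu$. By the Pollaczek–Khinchine formula, $\mu W$ is distributed as a sum of $G$ independent copies of a variable $\xi^e$. Here $G$ is independent of the summands, and

$$\Pr(G=n)=(1-\rho)\rho^n,\qquad\Pr(\xi^e>x)=\mathbb E(\xi-x)^+ .$$

Some summand exceeds $\mu u$ with probability $\rho\psi/(1-\rho+\rho\psi)$. This proves (b).

Since $\mathbb E(\xi-x)^+\ge(1-x)^+$, the workload is stochastically smallest when $\xi\equiv1$. In that case let $\theta>0$ solve $\lambda(e^\theta-1)=\mu\theta$. The martingale $e^{\theta(N(t)-\mu t)}$ tends to zero, and $N(t)-\mu t$ overshoots the level $\mu u$ by at most one. Optional stopping gives $\Pr(W>u)\ge e^{-\theta(\mu u+1)}$.

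Moreover, $\mu/\lambda=(e^\theta-1)/\theta\ge1+\theta/2$, so $\theta\le2\delta/\lambda$. With $a=2\delta u$,

$$\theta(\mu u+1)\le a+\frac{a+a^2/2}{\lambda u}\le g(a).$$

This proves (a). ∎

## Appendix B: Proof of Lemma 3

We use Feige's inequality [12]: if $S$ is a sum of independent nonnegative variables, each of mean at most one, then $\Pr(S<\mathbb ES+\eta)\ge\min\{\eta/(1+\eta),1/13\}$ for every $\eta>0$. For our $\eta$, this is at least $\eta/2$.

Put $y_j=\lambda u_j\ge a/\eta$. Define $t_0=0$ and $\lambda t_j=2y_j^2/a$.

*Step 1: an excess of requests causes a long wait.* We claim that

$$\Pr(W_{s_j}>u_j\mid N)\ge\eta/2\quad\text{on the event }\{N(t_j)\ge\lambda t_j+(2+5\eta)y_j\}. \tag{4}$$

Drop the indices. We have $\delta t\le y$ and $\delta u\le a/2\le\eta y$. Thus

$$\mu u\le2y,\qquad\mu(t+u)\le\lambda t+(2+\eta)y .$$

Let $\xi'_i=\min\{\xi_i,2y\}$, with mean $1-\psi'$. Then $\psi'\le\psi$, and Lemma 2(b) gives $\lambda\psi'\le\delta q/(1-q)\le\eta\delta$. Hence $\lambda t\psi'\le\eta y$.

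Since $\lambda t\ge2y/\eta$, the number $n_0=\lambda t+(2+5\eta)y$ is at most $2\lambda t$. So for every $n\ge n_0$,

$$n(1-\psi')\ge n_0-2\eta y=\lambda t+(2+3\eta)y .$$

Apply Feige's inequality to the variables $1-\xi'_i/(2y)\in[0,1]$. With probability at least $\eta/2$,

$$\sum_{i\le n}\xi_i'>n(1-\psi')-2\eta y\ge\mu(t+u).$$

The $\xi_i$ are independent of $N$, so (3) gives (4).

*Step 2: each time scale offers an independent chance of such an excess.* The increments $I_j=N(t_j)-N(t_{j-1})$ are independent Poisson variables, with means $\nu_j\in[(1-\eta)\lambda t_j,\lambda t_j]$. Let

$$E_j=\{I_j\ge\nu_j+(2+6\eta)y_j\}.$$

For an integer $n\ge\nu_j$, the inequalities $n!\le e\sqrt n(n/e)^n$ and $n\ln(n/\nu_j)-n+\nu_j\le(n-\nu_j)^2/(2\nu_j)$ give

$$\Pr(I_j=n)\ge\frac1{e\sqrt n}\exp\Big(-\frac{(n-\nu_j)^2}{2\nu_j}\Big).$$

Because $\eta y_j\ge1$, at least $\eta y_j$ integers satisfy $(2+6\eta)y_j\le n-\nu_j\le(2+8\eta)y_j$. Each of them has $n\le4y_j^2$ and

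$$\frac{(n-\nu_j)^2}{2\nu_j}\le\frac{(1+4\eta)^2}{1-\eta}\,a\le(1+10\eta)a .$$

Therefore $\Pr(E_j)\ge p_0:=(\eta/6)e^{-(1+10\eta)a}$.

*Step 3: combining the scales.* When some $E_j$ occurs, let $J$ be the largest such index. The event $\{J=j\}$ is independent of $N(t_{j-1})$, whose variance is at most $(\eta y_j)^2$. By Cantelli's inequality, $N(t_{j-1})\ge\lambda t_{j-1}-\eta y_j$ with probability at least $1/2$. Together with $E_j$, this implies the event in (4). Summing over the disjoint events $\{J=j\}$ gives

$$q\ge\frac\eta4\big(1-(1-p_0)^M\big)\ge\frac\eta8\min\{1,Mp_0\}.$$

Since $q<\eta/8$, we conclude that $M\le8q/(\eta p_0)$. ∎

## Appendix C: Proof of Theorem 2

It suffices to treat finite $K$. Indeed, any schedule is a $K$-path schedule for some finite $K\ge H$, and then $m=H$ and $\Phi_K\ge\Phi_\infty$.

Put $\eta=\gamma/26$, $\Phi=\Phi_K$ and $z=H/K$. We take $C$ large in terms of $\eta$, noting that $A\ge\ln C$. From $\Phi=Ke^z(1-e^{-z})$ we get

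$$me^z/2\le\Phi\le me^z. \tag{5}$$

By Markov's inequality, a plan satisfies $q(p)\le\epsilon/\eta<\eta/8$ with probability at least $1-\eta$. We show that every such plan has

$$\chi(p)\ge(1-12\eta)\Phi A/2. \tag{6}$$

The theorem then follows from (2). We may assume $\chi(p)\le\Phi A/2$, and we use the notation of Lemma 1.

*No piece is very long.* If some $a_j\le1$, then Lemma 3 with $M=a=1$ gives $1\le48\eta^{-3}e^2\epsilon$. This is false for large $C$. Hence all $a_j>1$, and Lemma 1 and (5) give $e^{z_j}\le1+\Phi A\le2mAe^z$. Since $\ln m\le A$ and $\ln(2A)\le A$,

$$z_j\le z+2A. \tag{7}$$

*Cheap pieces occupy few scales.* Call $j$ *cheap* if $a_j\le a:=(1-11\eta)A$. Select the first cheap index, if any. Then repeatedly select the first cheap index whose $u_j$ is at least $2/\eta$ times that of the last selected one. Let $M$ be the number selected. Since $(1+10\eta)(1-11\eta)\le1-\eta$, Lemma 3 gives

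$$M\le48\eta^{-3}\epsilon\,e^{(1-\eta)A}=48\eta^{-3}\,m\,e^{-\eta A}. \tag{8}$$

Group each cheap index with the last selected index not exceeding it. Within a group, the values $\ln u_j$ differ by less than $\ln(2/\eta)\le A$. By (7), the $z_j$ of a group sum to at most $z+3A$. As $\sum_jz_j=Kz$, the remaining indices satisfy

$$\sum_{j\text{ not cheap}}z_j\ge(K-M)z-3AM,$$

and there are at most $K-M$ of them.

*The other pieces bear almost the full cost.* The tangent at $z$ gives $e^x-1\ge e^zx-b$ for all $x$, where $b=ze^z-e^z+1\ge0$. Hence, using (5),

$$\sum_{j\text{ not cheap}}(e^{z_j}-1)\ge(K-M)(e^z-1)-3AMe^z\ge\Phi\Big(1-\frac{7AM}m\Big).$$

By (8), $7AM/m\le336\eta^{-3}Ae^{-\eta A}\le\eta$ for large $C$. Each index in the sum has $a_j>(1-11\eta)A$, so Lemma 1 gives (6). ∎

## Appendix D: Proof of Theorem 3

A *reference queue* of rate $c'$ for a path is a single FCFS queue with the same input that serves each segment in exactly $\tau/c'$ seconds.

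**Lemma 4.** *Consider a shifted-exponential path of depth at most $h$ and bandwidth $c=c'+w$, where $w>0$. Suppose that its input is independent of its service times and that its reference queue of rate $c'$ is stable. Let $B\ge1$. With probability at least $1-2he^{-B}$, a given segment leaves the path at most $5h^2B\tau/w$ seconds after it leaves the reference queue.*

*Proof.* The claim weakens as $h$ grows, so let the depth be exactly $h$. Number the segments backwards from the given one. Let segment $n$ be enqueued at time $-R_n$ and have service time $(\tau/c)Z_{j,n}$ at stream $j$. Unrolling the FCFS recursion shows that the departure time is

$$\sup_{n=n_0\ge n_1\ge\dots\ge n_h=1}\Big(-R_n+\frac\tau c\sum_{j=1}^h\sum_{i=n_j}^{n_{j-1}}Z_{j,i}\Big).$$

In the reference queue it is $\sup_n(-R_n+n\tau/c')$.

Let $x=w/(2hc)\le1/2$. Then $\mathbb Ee^{\pm x(Z_{j,i}-1)}\le e^{x^2}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2he^{-B}$,

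$$\Big|\sum_{i\le n}(Z_{j,i}-1)\Big|\le xn+B/x\quad\text{for all }j\text{ and }n.$$

The double sum has $n+h-1$ terms, so it is then at most $n(1+2hx)+h+2hB/x$. Finally, $(1+2hx)/c\le1/c'$ and $(\tau/c)(h+2hB/x)\le5h^2B\tau/w$. ∎

**Lemma 5.** *Let Poisson requests bring i.i.d. amounts $\ell\in[0,\bar\ell]$, with $\mathbb E\ell>0$, to a reference queue of rate $\lambda\mathbb E\ell+\delta\bar\ell$, where $\delta>0$. The waiting time exceeds $u\ge0$ with probability at most $e^{-2\delta u}$. The sojourn time exceeds $u$ with probability at most $e^{2-2\delta u}$.*

*Proof.* Put $\lambda'=\lambda\mathbb E\ell/\bar\ell$ and $\mu=\lambda'+\delta$. Let $\theta>0$ solve $\lambda'(e^\theta-1)=\mu\theta$. By convexity, $\lambda\mathbb E(e^{\theta\ell/\bar\ell}-1)\le\mu\theta$. So $\exp(\theta(\sum_{n\le N(t)}\ell_n/\bar\ell-\mu t))$ is a supermartingale, and the waiting time exceeds $u$ with probability at most $e^{-\theta\mu u}$.

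The inequality $(e^\theta-1)/\theta\le(e^\theta+1)/2$ gives $2\delta\le\lambda'(e^\theta-1)=\theta\mu$. This proves the first bound. The second follows because a request's own service takes at most $1/\delta$. ∎

Fix $\eta\in(0,1/2]$. Use geometric placement with $k=\min\{K,\lceil H/\eta\rceil\}$, omitting unused paths. A request puts at most $\bar\ell_j=u_{j+1}-u_j+\tau$ seconds on path $j$. Set

$$B=\ln\frac{2k}\epsilon,\qquad B'=B+\ln(2h),\qquad\delta_j=\frac{B+2}{2(1-\eta)u_j},\qquad w_j=\frac{5h^2B'\tau}{\eta u_j}.$$

Give path $j$ its mean load plus $\delta_j\bar\ell_j+w_j$, so that it is stable.

By Lemma 5, the last tagged segment on path $j$ leaves the reference queue by time $(1-\eta)u_j$, except with probability $e^{-B}$. By Lemma 4 with $B'$, the actual path adds at most $\eta u_j$, except with probability $e^{-B}$. All deadlines on this path are at least $u_j$. Hence the SDTP is at most $2ke^{-B}=\epsilon$.

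The spare bandwidth satisfies

$$\beta\le\frac{B+2}{2(1-\eta)}\,\Phi_k+\Big(\frac{B+2}{2(1-\eta)}+\frac{5h^2B'}\eta\Big)\tau\sum_j\frac1{u_j}.$$

We estimate its terms as follows.

- Either $k=K$ or $H/k\le\eta$, so $\Phi_k\le e^\eta\Phi_K$.
- Since $H/k\ge\eta/2$, we have $\sum_j1/u_j\le4/(\eta d)$.
- Since $k\le2m/\eta$, for large $C$ we have $B+2\le(1+\eta)A$ and $B'\le2hA$.

Therefore

$$\beta\le\frac{(1+\eta)e^\eta}{1-\eta}\cdot\frac{\Phi_KA}2+\frac{44h^3\tau A}{\eta^2d}.$$

The last term is at most $44\Phi_KA/(\eta^2C)$. Choosing $\eta$ small and then $C$ large completes the proof. ∎

## Appendix E: Proof of Theorem 4

Put $y=\lambda d\ge8$, $B=\ln(18/\epsilon)$ and $b=12BT/P$. The cache path and the origin path have reference rates

$$c_1'=2\lambda P,\qquad c_2'=\lambda(T-2P)+b\ge\lambda T/2+b .$$

Each actual path has $w=40B$ more. Thus $\beta=b+80B\le32BT/P$. The backlog of the first reference queue is exactly $PV$.

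*The counter.* Above $y/2$ the counter has drift $-\lambda$, so it is positive recurrent. We take its stationary version, which is also what Poisson arrivals see.

Just after the last increment of size three, $V\le y/2+3$, and all later increments have size one. Hence $V(0)\le y/2+3+\sup_t(N(t)-2\lambda t)$. The process $e^{N(t)-2\lambda t}$ is a supermartingale, so

$$\Pr(V>x)\le e^{3+y/2-x}. \tag{9}$$

If $V(0)=0$, every request since $V$ last descended through $y/2$ has added three. Then $\sup_t(2\lambda t-3N(t))\ge y/2$. Since $e^{-3/4}<1/2$, the process $e^{(2\lambda t-3N(t))/4}$ is a supermartingale, so

$$\Pr(V=0)\le e^{-y/8}. \tag{10}$$

The loads of the two paths are $2\lambda P\Pr(V>0)$ and $\lambda(T-2P)+2\lambda P\Pr(V=0)$. For large $C$ we have $2\lambda Pe^{-y/8}<b$, so both reference queues and both paths are stable.

*The cache path.* The tagged sojourn time in the first reference queue is at most $(V(0)+3)/(2\lambda)$. By (9), it is at most $d/2$, except with probability $e^{6-y/2}$.

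*The origin path.* Let $-t$ be a request time, and let $V(-t)$ be the value found by that request. Let $I(t)$ be the time in $[-t,0]$ during which $V=0$. The increments of the counter in $[-t,0)$ total $V(0)-V(-t)+2\lambda(t-I(t))$. The input to the origin path in this interval is $TN(t)$ minus $P$ times that total. So this input minus $c_2't$ is at most

$$\Big[TN(t)-\big(\lambda T+\tfrac b3\big)t\Big]+\Big[2\lambda PI(t)-\tfrac{bt}3\Big]+\Big[PV(-t)-\tfrac{bt}3\Big].$$

We bound each bracket for all request times at once.

1. Apply Lemma 5 with $\ell\equiv T$, $\delta=b/(3T)$ and $u=P/8$. Except with probability $e^{-B}$, the first bracket never exceeds $(\lambda T+b/3)P/8\le c_2'P/4$.
2. By (10) and the maximal ergodic inequality, the second bracket is ever positive with probability at most $(6\lambda P/b)e^{-y/8}$.
3. By (9), the expected number of requests for which the third bracket exceeds $Py$ is at most $\lambda\int_0^\infty e^{3-y/2-bt/(3P)}dt=(3\lambda P/b)e^{3-y/2}$.

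Outside these events, the tagged request finds a backlog of at most $c_2'P/4+Py$ in the second reference queue. Its sojourn time there is at most

$$\frac P4+\frac{Py+T}{\lambda T/2}\le\frac P4+\frac d2+\frac2\lambda\le\frac{d+P}2 .$$

*The actual paths.* The counter depends only on request times, so Lemma 4 applies with $h=2$. Except with total probability $8e^{-B}$, each path adds at most $20B\tau/w\le d/2$. The prefix then arrives by time $d$. The suffix starts at a position at least $P$ and arrives by time $d+P$. By (1), $\Gamma\le\sigma$.

Since $\lambda P/b\le yT/d$, the failure probabilities sum to at most

$$9e^{-B}+500\,y\,(T/d)\,e^{-y/8}.$$

The first term equals $\epsilon/2$. The second is at most $\epsilon/2$ when $y\ge C\ln(T/(d\epsilon))$ and $C$ is a large absolute constant. ∎
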